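# Distributed Composite Optimization with Uncoordinated Step-Sizes: A Stability Criterion and a Cube-Root Law for Small Edge Step-Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the synchronous proximal algorithm of Shi, Ran, Tang and Wu, in which every agent scales its dual update by its own primal step-size. We ask how different these step-sizes may be. A weighted network with given primal step-sizes is called *safe* if, for all sufficiently small edge step-sizes, the algorithm solves every convex composite problem that has a primal-dual solution and meets the usual primal step-size bound with a fixed margin. We define an index $\chi$ through a one-parameter family of semidefinite programs. Every network with $\chi<1$ is safe, and almost every network with $\chi>1$ is not. Two sharp results follow. First, the spread $\log(\gamma_{\max}/\gamma_{\min})$ up to which all networks of $m$ agents are safe is asymptotic to $(96/m)^{1/3}$. Second, a set of step-size values is safe on all networks if and only if it has at most two elements, with ratio at most 3.

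**Keywords:** distributed optimization; uncoordinated step-sizes; proximal operator; absolute stability

**MSC:** 68W15; 90C25

## 1. Introduction

We consider $m\ge2$ agents that communicate along the edges $\mathcal E$ of an undirected graph and jointly solve

$$\min_{x_1,\dots,x_m\in\mathbb R^n}\ \sum_{i=1}^m f_i(x_i)+g_i(x_i)\quad\text{s.t. } x_i=x_j,\ (i,j)\in\mathcal E. \tag{1}$$

Here $f_i$ is smooth and convex, $g_i$ is convex and possibly non-smooth, and both are private to agent $i$. Since the smoothness constants differ, each agent would like to choose its own step-size $\gamma_i$.

Several methods allow this. Xu et al. [1] use uncoordinated step-sizes in gradient tracking. Nedić et al. [2] prove a linear rate for smooth strongly convex problems when $\gamma_{\max}/\gamma_{\min}$ is close enough to one. For composite problems, the method of [3] keeps one parameter common to the network, and TriPD-Dist [4] uses one dual step-size at both ends of each edge.

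Shi, Ran, Tang and Wu [5] go further. In their distributed form of the primal-dual fixed point method [6], the two ends of an edge use dual step-sizes proportional to $1/\gamma_i$ and $1/\gamma_j$, so no agent needs a neighbor's primal step-size. Their convergence theorem puts no restriction on $\gamma_i/\gamma_j$. However, their local updates agree with the operator they analyze only when neighboring step-sizes are equal (Remark 1). This leaves a natural question: how uncoordinated can the step-sizes of this algorithm be?

The closest stability results concern linear vehicle chains, where asymmetric velocity feedback can improve or destroy stability [7,8], and periodic chains of distinct agents [9]. Here we need arbitrary graphs and arbitrary non-smooth convex costs. Our proof builds on the energy inequality of [6] and on the correlation inequality behind the Zames–Falb multipliers [10]. Its outcome, that linear constraints are the worst case, is in the spirit of the work of Holding and Lestas on limit sets of saddle-point flows [11].

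**Contributions:** All results concern the synchronous algorithm. Safety (Definition 1) means convergence on all admissible problems when the edge step-sizes are sufficiently small.

1. We reduce safety to a finite-dimensional index $\chi$. The condition $\chi<1$ is sufficient (Theorem 1), and $\chi\le1$ is necessary for almost all parameters on every connected graph (Theorem 2). Unlike the heterogeneity bound in [2], the criterion has a converse and needs no strong convexity.
2. The logarithmic spread up to which all $m$-agent networks are safe is $(96/m)^{1/3}(1+o(1))$ (Theorem 3).
3. We classify the sets of step-size values that are safe on all networks (Theorem 4). Any three distinct values, however close, cause divergence on a long path with zero costs, for every common edge step-size in $(0,1]$ (Theorem 5). Hence Theorem 1 of [5] does not hold for the local updates derived there.

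**Organization:** Section 2 collects notation and assumptions. Section 3 presents the algorithm and the index. Section 4 proves the criterion, Section 5 applies it in two analytic case studies, and Section 6 concludes.

## 2. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be the graph and $\mathcal N_i$ the neighborhood of $i$. Sums over $\mathcal E$ count each edge once. For a real Hilbert space $H$ and $y\in H^m$, put $(\Gamma y)_i=\gamma_iy_i$ and $\|y\|_{\Gamma^{\pm1}}^2=\sum_i\gamma_i^{\pm1}\|y_i\|^2$. We write $f(x)=\sum_if_i(x_i)$ and $g(x)=\sum_ig_i(x_i)$, and $g^*$ is the convex conjugate.

**Lemma 1** ([12]). *Let $g$ be proper, closed and convex. Then $\operatorname{prox}_g$ is nonexpansive, and $\langle q,y\rangle\le g(y)+g^*(q)$, with equality if and only if $q\in\partial g(y)$. If $f$ is convex with a $1/\beta$-Lipschitz gradient, then $\beta\|\nabla f(x)-\nabla f(x')\|^2\le\langle\nabla f(x)-\nabla f(x'),x-x'\rangle$.*

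On $\ell^2(\mathbb Z;\mathbb R^n)$, let $(Sy)^k=y^{k-1}$ and $D=I-S$. Then $D+D^*=D^*D$ and $\|D^*y\|=\|Dy\|$. For a real even $\psi\in C_c^\infty(\mathbb R)$ and a small $s>0$, the *filter* $\Psi$ is the Fourier multiplier with symbol $\psi(\nu/s)$, $\nu\in[-\pi,\pi]$.

**Lemma 2.** *As $s\to0$, the convolution kernel of $\Psi$ has $\ell^1$ norm $O(1)$ and $\ell^2$ norm $O(\sqrt s)$. The kernel of $D\Psi$ has $\ell^1$ norm $O(s)$.*

**Proof.** The kernel is $k\mapsto s\check\psi(sk)$, where the inverse Fourier transform $\check\psi$ and its derivative decay rapidly. □

**Assumption 1.** *The graph $\mathcal G$ is connected.*

**Assumption 2.** *Each $f_i$ is convex with a $1/\beta_i$-Lipschitz gradient. Each $g_i:\mathbb R^n\to(-\infty,+\infty]$ is proper, closed and convex. Some $\bar x$ satisfies $0\in\sum_i(\nabla f_i(\bar x)+\partial g_i(\bar x))$.*

For finite-valued $g_i$, the last condition just says that (1) has a solution. Both assumptions are in force throughout.

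## 3. Algorithm Development

### 3.1. The Synchronous Algorithm

A *network* consists of $\mathcal G$, weights $\lambda_{ij}=\lambda_{ji}>0$ and step-sizes $\gamma_i>0$. The edge step-sizes are $t\lambda_{ij}$, where $t>0$ is a common scale. Agent $i$ stores $x_i$ and dual variables $u_{ij}$, $j\in\mathcal N_i$, whose sum is $U_i$.

**Algorithm 1** ([5]). From any $(x^0,u^0)$, for $k=1,2,\dots$, each agent computes

$$\begin{aligned}
y_i^{k}&=\operatorname{prox}_{\gamma_ig_i}\big(x_i^{k-1}-\gamma_i\nabla f_i(x_i^{k-1})-\gamma_iU_i^{k-1}\big),\\
u_{ij}^{k}&=\tfrac12\big(u_{ij}^{k-1}-u_{ji}^{k-1}\big)+\frac{t\lambda_{ij}}{2\gamma_i}\big(y_i^{k}-y_j^{k}\big),\\
x_i^{k}&=\operatorname{prox}_{\gamma_ig_i}\big(x_i^{k-1}-\gamma_i\nabla f_i(x_i^{k-1})-\gamma_iU_i^{k}\big).
\end{aligned}$$

**Remark 1.** In the notation of [5], $u_{ij}=E_{ij}\tilde w_{(i,j),i}$, and the signs are those of the two local updates displayed before Remark 1 there. The passage from (15b) to (17b) in [5] replaces a weighted projection by the Euclidean one. The two agree only if $\gamma_i=\gamma_j$. The weighted projection would restore the method of [6], but it requires neighbors to exchange their step-sizes.

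**Definition 1.** *A network is* safe *if for every $\eta\in(0,1]$ there is $t_0>0$ with the following property. For all $t\le t_0$, all $n$, all problems with*

$$\gamma_i\le(2-\eta)\beta_i\quad(i\in\mathcal V), \tag{2}$$

*and all initial points, $x^k$ converges to a solution of (1).*

### 3.2. The Mismatch Index

Put

$$c_{ij}=\frac{\lambda_{ij}}4\Big(\frac1{\gamma_i}+\frac1{\gamma_j}\Big),\qquad \theta_{ij}=\frac{\gamma_j-\gamma_i}{\gamma_i+\gamma_j},\qquad w_{ij}=\frac{u_{ij}-u_{ji}}2 .$$

Since $\lambda_{ij}/(2\gamma_i)=c_{ij}(1+\theta_{ij})$, the dual update becomes

$$w_{ij}^k=w_{ij}^{k-1}+tc_{ij}(y_i^k-y_j^k),\qquad u_{ij}^k=w_{ij}^k+tc_{ij}\theta_{ij}(y_i^k-y_j^k). \tag{3}$$

For $y\in H^m$, define

$$(Ly)_i=\sum_{j\in\mathcal N_i}c_{ij}(y_i-y_j),\qquad (L'y)_i=\sum_{j\in\mathcal N_i}c_{ij}\theta_{ij}(y_i-y_j).$$

With $P_{ij}(y)=c_{ij}\|y_i-y_j\|^2$, the associated quadratic forms are

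$$P(y)=\langle y,Ly\rangle=\sum_{\mathcal E}P_{ij}(y),\qquad M(y)=\langle y,L'y\rangle=\sum_{\mathcal E}c_{ij}\theta_{ij}\big(\|y_i\|^2-\|y_j\|^2\big).$$

**Definition 2.** *A* mode *is a nonzero $y\in H^m$ such that, for some $\mu>0$,*

$$\langle y_i,(Ly)_i\rangle=\mu\|y_i\|^2/\gamma_i\quad(i\in\mathcal V). \tag{4}$$

*Its* gain *is $\chi(y)=-M(y)/P(y)$. The* mismatch index *$\chi$ is the supremum of the gains of all modes, over all $H$.*

Summing (4) gives $P(y)=\mu\|y\|^2_{\Gamma^{-1}}>0$. Both $P$ and $M$, and the constraints (4), are linear in the Gram matrix of $y_1,\dots,y_m$. Thus $H=\mathbb R^m$ suffices, and for fixed $\mu$ the largest gain is the value of a semidefinite program of order $m$.

Let $\Pi$ be the orthogonal projection onto $X=\prod_i\mathbb Ry_i$. Then (4) says that $\Gamma\Pi Ly=\mu y$. We call the mode *simple* if $\mu$ is a simple eigenvalue of $\Gamma\Pi L$ on $X$. This operator is self-adjoint in the $\Gamma^{-1}$ inner product. A vector $(z_iy_i)_i$ lies in its $\mu$-eigenspace exactly when $\sum_jc_{ij}\langle y_i,y_j\rangle(z_i-z_j)=0$ for all $i$. By the matrix-tree theorem, the mode is therefore simple if and only if

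$$\sum_{\mathcal T}\prod_{(i,j)\in\mathcal T}c_{ij}\langle y_i,y_j\rangle\ne0, \tag{5}$$

where $\mathcal T$ runs over the spanning trees of the subgraph induced by the support of $y$.

For any $\ell\in\mathbb R^m$, expansion edge by edge gives

$$\sum_{\mathcal E}c_{ij}(\ell_i-\ell_j)\big(\|y_i\|^2-\|y_j\|^2\big)=2\sum_i\ell_i\langle y_i,(Ly)_i\rangle-\sum_{\mathcal E}(\ell_i+\ell_j)P_{ij}(y). \tag{6}$$

Let $\phi\in\mathbb R^m$ be the unique solution of $(L\phi)_i=\sum_jc_{ij}\theta_{ij}$ with $\sum_i\phi_i/\gamma_i=0$. This is the potential of $\theta$ in combinatorial Hodge theory [13]. On a tree, $\phi_i-\phi_j=\theta_{ij}$ on every edge. For $\ell=\phi$, the left side of (6) is $\sum_i(L\phi)_i\|y_i\|^2=M(y)$, so

$$M(y)=2\sum_i\phi_i\langle y_i,(Ly)_i\rangle-\sum_{\mathcal E}(\phi_i+\phi_j)P_{ij}(y). \tag{7}$$

## 4. Convergence Analysis

Throughout this section, (2) holds and $s=\sqrt t$. Constants $C$ and $O(\cdot)$ may depend on the network, on $\eta$ and on the chosen functions $\psi$. They do not depend on $t$, $n$, the costs, the initial point or the time horizon.

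The form $M$ will appear as an indefinite term in the energy inequality. To control it, we show that every narrow frequency band of a trajectory nearly satisfies (4), whatever the costs are.

**Lemma 3.** *The fixed points of Algorithm 1 are the pairs $(x,u)$ with all $x_i$ equal, $u_{ij}=-u_{ji}$, and $-U_i\in\nabla f_i(x_i)+\partial g_i(x_i)$. They exist, and their primal parts solve (1).*

**Proof.** At a fixed point, (3) forces all $y_i$ to agree and $u=w$. The two proximal steps then coincide, so $x=y$ and the inclusion holds. The converse is direct, and summing the inclusions proves optimality. Existence follows from Assumption 2, because on a connected graph every family $(U_i)$ with zero sum comes from an antisymmetric $u$. □

**Lemma 4.** *For every nonconstant $z\in\mathbb R^m$, there are simple modes with $H=\mathbb R^2$ whose gains tend to $\sum_{\mathcal E}(\phi_i+\phi_j)P_{ij}(z)/P(z)$. Consequently, for every $H$ and $y\in H^m$,*

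$$\sum_{\mathcal E}(\phi_i+\phi_j)P_{ij}(y)\le\chi P(y). \tag{8}$$

**Proof.** We seek $y_i=(a_i,\sigma z_i)$ with $\sigma$ small and

$$a_i(La)_i+\sigma^2z_i(Lz)_i=\mu(a_i^2+\sigma^2z_i^2)/\gamma_i,\qquad\sum_i(a_i-1)/\gamma_i=0.$$

At $(a,\mu,\sigma^2)=(\mathbf 1,0,0)$, the derivative in $(a,\mu)$ is $(a',\mu')\mapsto(La'-\mu'\Gamma^{-1}\mathbf 1,\sum_ia_i'/\gamma_i)$. It is invertible by connectivity. The implicit function theorem gives a solution with $a=\mathbf 1+O(\sigma^2)$ and $\mu=O(\sigma^2)$.

For small $\sigma\ne0$ we have $P(y)>0$, hence $\mu>0$. All $\langle y_i,y_j\rangle$ are positive, so (5) holds. Moreover, $P_{ij}(y)=\sigma^2P_{ij}(z)+O(\sigma^4)$, and the normalization of $\phi$ gives $\mu\sum_i\phi_i\|y_i\|^2/\gamma_i=O(\sigma^4)$. Now (7) yields the limit. Applying it to each coordinate of $y$ gives (8). □

For sequences $\xi\in\ell^2(\mathbb Z;\mathbb R^n)^m$, define the residuals

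$$R_i(\xi)=\|D\xi_i\|^2/\gamma_i-t\langle\xi_i,(L\xi)_i\rangle .$$

**Lemma 5.** *Let $\chi<1$, $\chi_+=\max\{\chi,0\}$ and $\varepsilon=(1-\chi_+)/3$. For every $\Lambda>0$, there are a constant $B$ and finitely many real even $\psi_l\in C_c^\infty(\mathbb R)$ such that $\sum_l\psi_l^2\le1$, with equality on $[-\Lambda,\Lambda]$, and the following holds. For all small $s$, every $\xi$ in the range of one of the filters $\Psi_l$ satisfies*

$$-2tM(\xi)\le(1-\varepsilon)\big(\|D\xi\|^2_{\Gamma^{-1}}+tP(\xi)\big)+B\sum_i|R_i(\xi)|. \tag{9}$$

**Proof.** We show that each $\omega\in[0,\Lambda]$ has a neighborhood such that (9) holds, with some $B$, whenever $|\nu|/s$ stays in that neighborhood on the Fourier support of $\xi$. A finite subcover and a smooth quadratic partition of unity then finish the proof.

Let $\omega>0$, and put $\bar R_i=\omega^2\|\xi_i\|^2/\gamma_i-\langle\xi_i,(L\xi)_i\rangle$. The Gram matrices with $\omega^2\|\xi\|^2_{\Gamma^{-1}}+P(\xi)=1$ form a compact set. Where all $\bar R_i$ vanish, $\xi$ is a mode with $P(\xi)=1/2$, so $-2M(\xi)\le1-3\varepsilon$. Hence $\sum_i|\bar R_i|$ is bounded away from zero where $-2M\ge1-2\varepsilon$. By homogeneity, for some $B$ and all $\xi$,

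$$-2M(\xi)\le(1-2\varepsilon)\big(\omega^2\|\xi\|^2_{\Gamma^{-1}}+P(\xi)\big)+B\sum_i|\bar R_i|.$$

The symbol of $D$ has modulus $2|\sin(\nu/2)|$. For a small neighborhood and small $s$, therefore,

$$\big|t\omega^2\|\xi_i\|^2-\|D\xi_i\|^2\big|\le\frac{\varepsilon}{1+B}\|D\xi_i\|^2 .$$

These two inequalities give (9).

Let $\omega=0$, and suppose the Fourier support lies in $|\nu|\le s\omega_0$. By (7) and (8),

$$-2tM(\xi)\le2\chi_+tP(\xi)-4\sum_i\frac{\phi_i}{\gamma_i}\|D\xi_i\|^2+4\sum_i\phi_iR_i(\xi).$$

Here $2tP(\xi)=\|D\xi\|^2_{\Gamma^{-1}}+tP(\xi)-\sum_iR_i(\xi)$. Since $\sum_i\phi_i/\gamma_i=0$ and $\mathcal G$ is connected, the middle term is at most

$$C\|D\xi\|\,P(D\xi)^{1/2}\le C\omega_0\|D\xi\|\,(tP(\xi))^{1/2}.$$

Thus (9) holds when $\omega_0$ is small. □

We now turn to a trajectory. Choose a fixed point $(x^*,u^*)$ and subtract it from the iterates. Replace $f_i$ and $g_i$ by

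$$f_i(x_i^*+\cdot)-f_i(x_i^*)-\langle\nabla f_i(x_i^*),\cdot\rangle,\qquad g_i(x_i^*+\cdot)-g_i(x_i^*)+\langle\nabla f_i(x_i^*)+U_i^*,\cdot\rangle .$$

The algorithm keeps its form. Now $\nabla f_i(0)=0$, and $f_i,g_i,f_i^*,g_i^*$ are all nonnegative. We also restart the clock after one iteration, so that $y^0$ is defined and the second identity in (3) holds at $k=0$.

Put $W_i^k=\sum_jw_{ij}^k$ and, for $k\ge1$,

$$v^k=x^k-x^{k-1},\quad h^k=y^k-x^{k-1},\quad e^k=y^k-x^k,\quad\Delta^k=U^k-U^{k-1},\quad p^k=\nabla f(x^{k-1}).$$

The second proximal step provides $q^k\in\partial g(x^k)$ with

$$p^k+q^k=-\Gamma^{-1}v^k-U^k,\qquad U^k=W^k+tL'y^k. \tag{10}$$

Let $\langle w,w'\rangle_*=\sum_{\mathcal E}\langle w_{ij},w'_{ij}\rangle/(tc_{ij})$. By (3),

$$\langle W^k,y^l\rangle=\langle w^k,w^l-w^{l-1}\rangle_*,\qquad\|w^l-w^{l-1}\|_*^2=tP(y^l). \tag{11}$$

Finally, define the finite nonnegative quantities

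$$E^k=\|x^k\|^2_{\Gamma^{-1}}+\|w^k\|_*^2,\qquad d^k=\langle p^k,x^{k-1}\rangle+g(y^k)+g^*(q^k).$$

The next lemma adapts Lemma 3.2 of [6].

**Lemma 6.** *For $k\ge1$,*

$$E^k-E^{k-1}+\|h^k+\Gamma p^k\|^2_{\Gamma^{-1}}+tP(y^k)+2tM(y^k)+\eta d^k\le\|\Delta^k\|^2_\Gamma. \tag{12}$$

**Proof.** We omit the index $k$. The first proximal step provides $\tilde q\in\partial g(y)$ with $q-\tilde q=\Gamma^{-1}e-\Delta$. Hence

$$\langle q,y\rangle=\langle q,x\rangle+\langle\tilde q,e\rangle+\langle q-\tilde q,e\rangle\ge g^*(q)+g(y)+\|e\|^2_{\Gamma^{-1}}-\langle\Delta,e\rangle .$$

Using (10) and $h=v+e$, we obtain

$$\begin{aligned}
\|x\|^2_{\Gamma^{-1}}-\|x^{k-1}\|^2_{\Gamma^{-1}}+2\langle U,y\rangle
&=-\|v\|^2_{\Gamma^{-1}}-2\langle\Gamma^{-1}v,e\rangle-2\langle p+q,y\rangle\\
&\le-\|h\|^2_{\Gamma^{-1}}-2\langle p,y\rangle-2g(y)-2g^*(q)+\|\Delta\|_\Gamma^2 .
\end{aligned}$$

By Lemma 1 and (2), $\|p\|_\Gamma^2\le(2-\eta)\langle p,x^{k-1}\rangle$. Therefore

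$$\|h\|^2_{\Gamma^{-1}}+2\langle p,y\rangle\ge\|h+\Gamma p\|^2_{\Gamma^{-1}}+\eta\langle p,x^{k-1}\rangle.$$

By (10) and (11), $2\langle U,y\rangle=\|w\|_*^2-\|w^{k-1}\|_*^2+tP(y)+2tM(y)$. Combining these relations proves (12). □

Fix a horizon $N$. From now on, $y,v,h,e,\Delta,p,q,W$ without an index denote the sequences on $1\le k\le N$, extended by zero to $\mathbb Z$. Their norms and inner products are those of $\ell^2$. Set

$$K=\|h+\Gamma p\|^2_{\Gamma^{-1}},\qquad Q=Q_N=\max_{0\le k\le N}E^k+K+tP(y)+\sum_{k=1}^Nd^k+tP(y^0).$$

We have $\Delta^k=tLy^k+tL'(y^k-y^{k-1})$, and nonexpansiveness gives $\|e^k\|\le C\|\Delta^k\|$. Thus, for $s\le1$,

$$\begin{aligned}
\|\Delta\|+\|e\|+t\|Ly\|+t\|L'y\|+\max_{0\le k\le N}\|W^k\|&\le Cs\sqrt Q,\\
\|p\|+\|h\|+\|v\|+\max_{1\le k\le N}\|y^k\|&\le C\sqrt Q .
\end{aligned} \tag{13}$$

With $\mathbb 1_k$ the unit impulse at time $k$, the truncated sequences satisfy

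$$\begin{aligned}
Dy&=h+a,& a&=-Se+\mathbb 1_1x^0-\mathbb 1_{N+1}x^N,\\
DW&=tLy+b,& b&=\mathbb 1_1W^0-\mathbb 1_{N+1}W^N .
\end{aligned} \tag{14}$$

By (13) and Lemma 2, for any fixed $\psi$,

$$\|Dy\|\le C\sqrt Q,\qquad\|DW\|+\|b\|_{\ell^1}\le Cs\sqrt Q,\qquad\|\Psi a\|\le C\sqrt{sQ}. \tag{15}$$

The norms $\|y\|$ and $\|q\|$ are not controlled by these estimates. The key point is that the correlations of $y$ and $q$ are, at every lag.

**Lemma 7.** *For small $s$,*

$$\rho:=\max_{i\in\mathcal V,\ r\in\mathbb Z}\max\big\{|\langle p_i,S^ry_i\rangle|,\ |\langle q_i,S^ry_i\rangle|\big\}\le CQ .$$

**Proof.** *Upper bounds.* By Lemma 1,

$$\langle q_i^k,y_i^l\rangle\le g_i^*(q_i^k)+g_i(y_i^l),\qquad\langle p_i^k,y_i^l\rangle\le f_i^*(p_i^k)+f_i(x_i^{l-1})+\langle p_i^k,h_i^l\rangle .$$

Sum over $k$ with $k-l=r$. All function values are nonnegative, and $f_i^*(p_i^k)+f_i(x_i^{k-1})=\langle p_i^k,x_i^{k-1}\rangle$. So every correlation is at most $CQ$.

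*The sum of the correlations.* Let $r\ge0$ and $l=k+r$. For any sequence $\xi$ in an inner product space,

$$\langle\xi^k-\xi^{k-1},\xi^l\rangle+\langle\xi^k,\xi^l-\xi^{l-1}\rangle=\langle\xi^k,\xi^l\rangle-\langle\xi^{k-1},\xi^{l-1}\rangle+\langle\xi^k-\xi^{k-1},\xi^l-\xi^{l-1}\rangle .$$

Apply this to $x$ in the $\Gamma^{-1}$ inner product and to $w$ in $\langle\cdot,\cdot\rangle_*$, and sum over $1\le k\le N-r$. Both sums are $O(Q)$, by telescoping and the Cauchy–Schwarz inequality. With (10), (11) and $y^k=x^k+e^k$, this gives

$$\langle p+q,(S^r+S^{-r})y\rangle=-2tM(y,S^ry)+O(Q), \tag{16}$$

where $M(\cdot,\cdot)$ is the symmetric bilinear form of $M$.

*The mismatch term.* Take $0\le\psi\le1$ with $\psi=1$ on $[-1,1]$. Then $\|(I-\Psi)W\|\le C\|DW\|/s\le C\sqrt Q$. Also $\|W+p+q\|\le C\sqrt Q$ by (10). For any shift $y'$ of $y$, (14) gives

$$t\langle y_i',(Ly)_i\rangle=\big\langle D^*y_i',(I-\Psi)W_i+\Psi(W_i+p_i+q_i)\big\rangle-\langle y_i',D\Psi(p_i+q_i)\rangle-\langle y_i',b_i\rangle .$$

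The three terms are $O(Q)$, $O(s\rho)$ and $O(sQ)$; the second estimate uses Lemma 2. By the polarized form of (7), $t|M(y,S^ry)|\le C(Q+s\rho)$.

The left side of (16) is a sum of $4m$ correlations. Each is at most $CQ$, and their sum is at least $-C(Q+s\rho)$. Hence $\rho\le C(Q+s\rho)$. Since $\rho$ is finite, the claim follows for small $s$. □

**Lemma 8.** *Let $\chi<1$, and let $\varepsilon$ be as in Lemma 5. For every $\varepsilon'>0$ and all sufficiently small $s$,*

$$-2tM(y)\le(1-\varepsilon)\big(K+tP(y)\big)+\varepsilon'Q .$$

**Proof.** Fix $\Lambda$, and let $\Psi$ be one of the filters of Lemma 5. By (10) and (14),

$$W=-(p+q)-\Gamma^{-1}Dy+a',\qquad a'=\Gamma^{-1}(a+e)-tL'y,$$

and $\|\Psi a'\|\le C\sqrt{sQ}$. Substituting into $tLy=DW-b$ and using $D+D^*=D^*D$, we get

$$R_i(\Psi y)=\gamma_i^{-1}\langle D^*\Psi Dy_i,\Psi Dy_i\rangle+\langle y_i,D\Psi^2(p_i+q_i)\rangle-\langle\Psi D^*y_i,\Psi a_i'\rangle+\langle\Psi^2y_i,b_i\rangle .$$

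By Lemmas 2 and 7, (13) and (15), the third term is $O(\sqrt s\,Q)$ and the others are $O(sQ)$. The same estimates give

$$\begin{aligned}
\|D\Psi y\|^2_{\Gamma^{-1}}&\le\|\Psi(Dy+\Gamma p)\|^2_{\Gamma^{-1}}-2\langle D\Psi^2y,p\rangle\\
&\le\|\Psi(h+\Gamma p)\|^2_{\Gamma^{-1}}+C\sqrt s\,Q .
\end{aligned}$$

Summing (9) over the filters and using Parseval's identity, we obtain

$$-2t\sum_lM(\Psi_ly)\le(1-\varepsilon)\big(K+tP(y)\big)+C\sqrt s\,Q .$$

Let $\Psi_\infty$ have symbol $(1-\sum_l\psi_l(\nu/s)^2)^{1/2}$, which vanishes for $|\nu|\le s\Lambda$. Then $M(y)=\sum_lM(\Psi_ly)+M(\Psi_\infty y)$. Moreover, $t\|\Psi_\infty y\|^2\le\pi^2\|Dy\|^2/(4\Lambda^2)$, so $2t|M(\Psi_\infty y)|\le C_0Q/\Lambda^2$ with $C_0$ independent of $\Lambda$. Choose $\Lambda$ large and then $s$ small. □

We can now prove both directions of the criterion.

**Theorem 1.** *Every network with $\chi<1$ is safe. In the setting of Definition 1, $(x^k,u^k)$ converges to a fixed point.*

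**Proof.** Sum (12) over $1\le k\le N$ and apply Lemma 8 and (13). For small $t$,

$$E^N+\varepsilon\big(K+tP(y)\big)+\eta\sum_{k=1}^Nd^k\le E^0+2\varepsilon'Q_N .$$

This holds for every horizon, and $Q_N$ is nondecreasing in $N$. Therefore

$$Q_N\le tP(y^0)+(1+\varepsilon^{-1}+\eta^{-1})(E^0+2\varepsilon'Q_N).$$

Choosing $\varepsilon'$ small gives

$$\sup_NQ_N\le C\big(E^0+tP(y^0)\big). \tag{17}$$

By (17), (13) and (3), the iterates are bounded, $P(y^k)\to0$, and the differences of consecutive iterates tend to zero. The iteration map is continuous, so a subsequence $(x^{k_l},u^{k_l})$ converges to a fixed point. Use this point as $(x^*,u^*)$ and apply (17) from time $k_l$:

$$\sup_{k\ge k_l}E^k\le C\big(E^{k_l}+tP(y^{k_l})\big)\to0 .$$

Together with (3), this proves convergence of the whole sequence. Lemma 3 shows that the limit solves (1). □

**Theorem 2.** *(a) Suppose a simple mode $y$ has gain greater than one. Take $f_i=0$, and let $g_i$ be the indicator function of $\mathbb Ry_i$. Then $x^k$ is unbounded for every small $t$ and a suitable initial point.*

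*(b) On every connected graph, for Lebesgue-almost all $(\lambda,\gamma)$, the inequality $\chi>1$ implies that the network is not safe.*

**Proof.** (a) When $f=0$ and each $g_i$ is the indicator of a subspace, the proximal map is the projection $\Pi$ onto the product $X$ of these subspaces, and the algorithm is linear. Suppose that $\tau\in\mathbb C\setminus\{0,\pm1\}$ and a nonzero $\xi$ in the complexification of $X$ satisfy

$$\frac{\tau^2}{1-\tau^2}\,\xi+t\,\Gamma\Pi(L+\tau L')\xi=0 . \tag{18}$$

Substitution shows that

$$y^k=\frac{\xi}{(1-\tau)^{k}},\qquad x^k=\frac{y^k}{1-\tau^2},\qquad u_{ij}^k=tc_{ij}\frac{1+\tau\theta_{ij}}{\tau}(y_i^k-y_j^k)$$

is a complex trajectory. If $|1-\tau|<1$, its real or imaginary part has unbounded $x^k$.

The simple eigenvalue $\mu$ continues to an analytic eigenvalue of $\Gamma\Pi(L+\tau L')$ on $X$, namely

$$\mu(\tau)=\mu+\tau\frac{M(y)}{\|y\|^2_{\Gamma^{-1}}}+O(\tau^2)=\mu\big(1-\chi(y)\tau+O(\tau^2)\big).$$

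By the implicit function theorem, the equation $\tau=\mathrm is\sqrt{\mu(\tau)(1-\tau^2)}$ has a solution

$$\tau=\mathrm is\sqrt\mu+\tfrac12\chi(y)\mu t+O(s^3).$$

It solves (18), and $|1-\tau|^2=1-(\chi(y)-1)\mu t+O(s^3)<1$ for small $t$.

(b) The restrictions of a mode to the connected components of its support are modes, and $P$ and $M$ are additive over them. So if $\chi>1$, some mode in $(\mathbb R^m)^m$ with connected support $\mathcal A$ has gain greater than one.

Use $(c,\gamma)$ as parameters; they are related to $(\lambda,\gamma)$ by a diffeomorphism. Consider the smooth map

$$\Phi\big((y_i)_{i\in\mathcal A},\mu,c\big)=\Big(\big(\mu\|y_i\|^2/\langle y_i,(Ly)_i\rangle\big)_{i\in\mathcal A},\ c\Big)$$

on the open set where $\mu$, $c$ and the denominators are positive, with $y_i=0$ outside $\mathcal A$. Its fiber over $((\gamma_i)_{i\in\mathcal A},c)$ consists of the modes with support $\mathcal A$.

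The polynomial in (5) is nonzero, as equal vectors $y_i$ show. Its zero set is thus a finite union of smooth submanifolds of positive codimension [14]. By Sard's theorem, almost every value is regular for $\Phi$ and for its restrictions to these submanifolds. For such a value, the fiber is a manifold in which the non-simple modes lie in finitely many submanifolds of lower dimension. Simple modes are then dense in the fiber, so one of them has gain greater than one. There are finitely many sets $\mathcal A$, and (a) completes the proof. □

## 5. Case Studies

Both case studies use the following test. On the path $1,2,\dots,m$, apply Lemma 4 to $z=(1,0,\dots,0)$. By Theorem 2(a),

$$\phi_1+\phi_2>1\quad\Longrightarrow\quad\text{the path is not safe.} \tag{19}$$

Suppose the step-sizes along the path repeat three values $\gamma_1<\gamma_2<\gamma_3$, and put $\delta=\log(\gamma_3/\gamma_1)$. Over one period, $\phi$ falls by

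$$\Theta=\theta_{12}+\theta_{23}+\theta_{34}=\frac{(\gamma_2-\gamma_1)(\gamma_3-\gamma_2)(\gamma_3-\gamma_1)}{(\gamma_1+\gamma_2)(\gamma_2+\gamma_3)(\gamma_1+\gamma_3)}>0 .$$

Since $\Theta\le\min\{\theta_{12},\theta_{23}\}$, we have $\phi_1-\phi_i\ge\Theta(i-1)/3$ for all $i$. Average this inequality with weights proportional to $1/\gamma_i$. Each weight is at least $e^{-\delta}/m$, so $\phi_1\ge e^{-\delta}\Theta(m-1)/6$. As $\theta_{12}\le\delta/2$,

$$\phi_1+\phi_2\ge\tfrac13e^{-\delta}\Theta(m-1)-\tfrac12\delta . \tag{20}$$

### 5.1. Case Study I: The Tolerated Spread

Let $\delta_m$ be the supremum of all $\delta$ such that every network with $m$ agents and $\log(\gamma_{\max}/\gamma_{\min})\le\delta$ is safe.

**Theorem 3.** *If $\log(\gamma_{\max}/\gamma_{\min})\le\delta\le1$, then*

$$\chi\le\delta+me^\delta\Big(\frac{\delta^3}{96}+\frac{\delta^5}{240}\Big). \tag{21}$$

*Moreover, $m\delta_m^3\to96$ as $m\to\infty$.*

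**Proof.** With $\ell_i=-\frac12\log\gamma_i$, we have $\theta_{ij}=\tanh(\ell_i-\ell_j)$ and $|\ell_i-\ell_j|\le\delta/2$. For $|x|\le\delta/2$, the Taylor and Chebyshev bounds are

$$|\tanh x-x+x^3/3|\le2|x|^5/15,\qquad|x^3-3\delta^2x/16|\le\delta^3/32 .$$

Hence

$$\big|\theta_{ij}-(1-\delta^2/16)(\ell_i-\ell_j)\big|\le\epsilon:=\frac{\delta^3}{96}+\frac{\delta^5}{240}.$$

Let $y$ be a mode and $a_i=\|y_i\|$. The numbers $\langle y_i,(Ly)_i\rangle$ are nonnegative and sum to $P(y)$, as do the numbers $P_{ij}(y)$. So (6) has modulus at most $\delta P(y)$, and

$$-M(y)\le\delta P(y)+\epsilon\sum_{\mathcal E}c_{ij}|a_i^2-a_j^2| .$$

By (4) and the Cauchy–Schwarz inequality, $(La)_i\le\mu a_i/\gamma_{\min}$; this is also clear when $a_i=0$. Relabel so that $a_1\ge\dots\ge a_m$, and put $a_{m+1}=0$ and $A_i=a_1+\dots+a_i$. With $c_{ij}=0$ for non-edges,

$$\sum_{j>i}c_{ij}(a_i-a_j)\le\sum_{l\le i<j}c_{lj}(a_l-a_j)=\sum_{l\le i}(La)_l\le\frac{\mu A_i}{\gamma_{\min}} .$$

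Consequently,

$$\sum_{\mathcal E}c_{ij}|a_i^2-a_j^2|\le\frac{\mu}{\gamma_{\min}}\sum_i(a_i+a_{i+1})A_i=\frac{\mu A_m^2}{\gamma_{\min}}\le me^\delta P(y).$$

This proves (21).

Now let $\delta=(\alpha/m)^{1/3}$. The right side of (21) tends to $\alpha/96$. If $\alpha<96$, Theorem 1 gives $\delta_m\ge\delta$ for large $m$. For the periodic path with values $1,e^{\delta/2},e^\delta$, we have $\Theta=\tanh^2(\delta/4)\tanh(\delta/2)\sim\delta^3/32$. So the right side of (20) also tends to $\alpha/96$. If $\alpha>96$, (19) gives $\delta_m\le\delta$ for large $m$. □

For example, take $m=1000$. By (21), every network with $\gamma_{\max}/\gamma_{\min}\le1.4$ is safe. By (20), the path that repeats the values $1,\,1.4,\,2$ is not.

### 5.2. Case Study II: Step-Sizes from a Fixed Set

**Theorem 4.** *Let $\mathcal S\subset(0,\infty)$ be nonempty. All networks with step-sizes in $\mathcal S$ are safe if and only if $|\mathcal S|\le2$ and $\max\mathcal S\le3\min\mathcal S$.*

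**Proof.** Three distinct values are excluded by (19) and (20) on a long path. If all step-sizes in a network are equal, then $\chi=0$. It remains to treat two values with ratio $\varrho>1$. Put $\vartheta=(\varrho-1)/(\varrho+1)$.

Let $\varrho>3$, so that $\vartheta>1/2$. On a path, give the smaller value to agents 1 and 2 and the larger value to all others. Then

$$\phi_1=\phi_2=\frac{\vartheta(m-2)}{m-2+2\varrho},$$

and (19) applies for large $m$.

Let $\varrho\le3$, and let $\mathcal B\ne\emptyset$ be the set of agents with the smaller value. Then $\theta_{ij}=\ell_i-\ell_j$, where $\ell=\vartheta$ on $\mathcal B$ and $\ell=0$ elsewhere. For a mode $y$, put $K_{\mathcal B}=\mu\sum_{i\in\mathcal B}\|y_i\|^2/\gamma_i$, and let $P'$ be the sum of $P_{ij}(y)$ over the edges not contained in $\mathcal B$. By (6),

$$-M(y)\le\vartheta\big(2P(y)-P'-2K_{\mathcal B}\big).$$

Every agent outside $\mathcal B$ is joined to $\mathcal B$ by such edges, so $\|y\|^2\le C(P'+\sum_{i\in\mathcal B}\|y_i\|^2)$. Also, $\mu$ is at most the largest eigenvalue of $\Gamma L$. Hence $P(y)=\mu\|y\|^2_{\Gamma^{-1}}\le C_1(P'+K_{\mathcal B})$ for a constant $C_1\ge1$ of the network. Thus $\chi\le\vartheta(2-1/C_1)<1$, and Theorem 1 applies. □

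The counterexamples above use constraints. With three values, none are needed.

**Theorem 5.** *For any three distinct positive numbers, there is a path with $\lambda_{ij}=1$ and step-sizes among these numbers such that the following holds. For $f=g=0$, $n=1$ and every $t\in(0,1]$, some trajectory of Algorithm 1 has unbounded $x^k$.*

**Proof.** Label the agents $-3N,\dots,3N$. Let $\gamma_0,\gamma_1,\dots$ repeat the three values in increasing order, and put $\gamma_{-i}=\gamma_i$. We solve (18) with $\Pi=I$, $\xi_{-i}=-\xi_i$, $\tau=s\kappa$ and $\kappa=\zeta/N$. The equation at agent 0 holds by symmetry. With $J_i=c_{i,i+1}(\xi_{i+1}-\xi_i)/\kappa$, the others become

$$\xi_i=\xi_{i-1}+\frac{\kappa J_{i-1}}{c_{i-1,i}},\qquad(1+s\kappa\theta_{i,i+1})J_i=(1-s\kappa\theta_{i-1,i})J_{i-1}+\frac{\kappa\xi_i}{\gamma_i(1-s^2\kappa^2)} .$$

We continue the coefficients periodically, start from $(\xi_0,J_0)=(0,1)$, and require $J_{3N}=0$.

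One period multiplies $(\xi,J)$ by $I+\kappa A+O(\kappa^2)$, where

$$A=\begin{pmatrix}0&\alpha\\ \alpha'&-2s\Theta\end{pmatrix},\qquad\alpha=\sum_{i=1}^3\frac1{c_{i-1,i}},\qquad\alpha'=\sum_{i=1}^3\frac1{\gamma_i}.$$

Put $\Omega=(\alpha\alpha'+s^2\Theta^2)^{1/2}$. Locally uniformly in complex $(\zeta,s)$,

$$J_{3N}\to(e^{\zeta A})_{22}=e^{-s\Theta\zeta}\Big(\cosh\Omega\zeta-\frac{s\Theta}{\Omega}\sinh\Omega\zeta\Big).$$

The limit has the simple zero

$$\zeta(s)=\frac{\mathrm i\pi/2+\operatorname{artanh}(s\Theta/\Omega)}{\Omega},$$

which is analytic near $[0,1]$. On $[0,1]$, $\operatorname{Re}\zeta(s)\ge2c_0s$ for some $c_0>0$.

By Rouché's theorem, for large $N$ the function $J_{3N}$ has a simple zero $\zeta_N(s)$, analytic in $s$, that converges to $\zeta(s)$ uniformly on a complex neighborhood of $[0,1]$. The derivatives then converge uniformly on $[0,1]$. At $s=0$, the recurrence says that $-\kappa^2$ is an eigenvalue of $\Gamma L$, so $\operatorname{Re}\zeta_N(0)=0=\operatorname{Re}\zeta(0)$. Hence $\operatorname{Re}\zeta_N(s)\ge c_0s$ on $[0,1]$ for large $N$, and

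$$|1-\tau|^2\le1-t\Big(\frac{2c_0}N-\frac C{N^2}\Big)<1\qquad(0<t\le1).$$

The trajectory constructed after (18) is unbounded. □

## 6. Conclusions

For small edge step-sizes, the behavior of the algorithm of [5] on all convex composite problems is governed by problems that only confine each agent to a line or to the origin. The mismatch between neighbors cancels to first order along a path, but its cubic part accumulates. This gives the tolerated spread $(96/m)^{1/3}$ and the difference between two step-size values and three.

The criterion does not decide the case $\chi=1$ or a null set of networks with $\chi>1$. The bound $t_0$ comes from a compactness argument and depends on the network. Explicit bounds on $t_0$, and a criterion for the randomly activated version of the algorithm, are left for future work.

## References

1. Xu, J.; Zhu, S.; Soh, Y.C.; Xie, L. Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. In *Proceedings of the 54th IEEE Conference on Decision and Control*, 2015; pp. 2055–2060.
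2. Nedić, A.; Olshevsky, A.; Shi, W.; Uribe, C.A. Geometrically convergent distributed optimization with uncoordinated step-sizes. arXiv:1609.05877.
3. Li, Z.; Shi, W.; Yan, M. A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates. *IEEE Trans. Signal Process.* **2019**, *67*, 4494–4506.
4. Latafat, P.; Freris, N.M.; Patrinos, P. A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization. *IEEE Trans. Autom. Control* **2019**, *64*, 4050–4065.
5. Shi, Y.; Ran, L.; Tang, J.; Wu, X. Distributed optimization algorithm for composite optimization problems with non-smooth function. *Mathematics* **2022**, *10*, 3135.
6. Chen, P.; Huang, J.; Zhang, X. A primal-dual fixed point algorithm for minimization of the sum of three convex separable functions. *Fixed Point Theory Appl.* **2016**; arXiv:1512.09235.
7. Hao, H.; Barooah, P. Control of large 1D networks of double integrator agents: Role of heterogeneity and asymmetry on stability margin. arXiv:1011.0791.
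8. Herman, I.; Martinec, D.; Veerman, J.J.P. Transients of platoons with asymmetric and different Laplacians. arXiv:1504.06075.
9. Lyons, R.; Veerman, J.J.P. Linear nearest neighbor flocks with all distinct agents. arXiv:2102.09020.
10. Zames, G.; Falb, P.L. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* **1968**, *6*, 89–108.
11. Holding, T.; Lestas, I. Stability and instability in saddle point dynamics, Part II: The subgradient method. *IEEE Trans. Autom. Control* **2021**, *66*, 2945–2960.
12. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*; Springer: New York, NY, USA, 2011.
13. Jiang, X.; Lim, L.-H.; Yao, Y.; Ye, Y. Statistical ranking and combinatorial Hodge theory. *Math. Program.* **2011**, *127*, 203–244.
14. Bochnak, J.; Coste, M.; Roy, M.-F. *Real Algebraic Geometry*; Springer: Berlin, Germany, 1998.
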